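# CONIC CONSTRAINTS FOR WHICH SECOND ORDER GROWTH ALWAYS IMPLIES LIPSCHITZ STABILITY OF MULTIPLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Shapiro showed that second order growth makes a set of possibly nonisolated optimal solutions upper Lipschitz stable, provided the constraint $G(x)\in K$ is nondegenerate. We determine exactly which constraints have this property. The data are $C^{1,1}$, the decision and constraint spaces are finite dimensional, and Robinson's constraint qualification is assumed. The property is required locally, for all perturbations and all objectives, which may involve additional free variables. For an arbitrary closed convex set $K$, it is equivalent to an error bound for the normal vectors of the feasible set. For products of orthants, Lorentz cones and semidefinite cones, it is equivalent to an explicit condition on ranks. For a single matrix inequality we obtain a converse to the Bonnans–Shapiro theorem: nondegeneracy is necessary, apart from one exceptional case in which the matrix inequality acts as a scalar inequality.

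**Key words.** sensitivity analysis, nonisolated solutions, second order growth, constraint qualification, nondegeneracy, semidefinite programming, symmetric cones

**AMS subject classifications.** 90C31, 90C22, 49K40

## 1. Introduction.

We study the family of problems

$$\min_{x\in X} f(x,u)\quad\text{s.t. } G(x,u)\in K. \qquad (P_u)$$

Here $X$ and $Y$ are Euclidean spaces, $K\subset Y$ is closed and convex, and $u$ varies in a normed space. Throughout, $f$ and $G$ are $C^{1,1}$, that is, they have locally Lipschitz derivatives. Let $\mathcal S(u)$ be the set of optimal solutions. At the reference value $u_0$ we drop the parameter, and we write $\Phi$, $f_0$ and $S_0$ for the feasible set, the optimal value and the optimal set. We assume $S_0\neq\emptyset$.

The optimal set is *Lipschitz stable* if there is an $\alpha$ such that, for all $u$ near $u_0$,

$$\operatorname{dist}(x,S_0)\le\alpha\|u-u_0\|\qquad\forall x\in\mathcal S(u). \tag{1.1}$$

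The *second order growth* condition asks for a $\gamma>0$ and a neighborhood $\mathcal N$ of $S_0$ such that

$$f(x)\ge f_0+\gamma\operatorname{dist}(x,S_0)^2\qquad\forall x\in\Phi\cap\mathcal N. \tag{1.2}$$

Robinson's constraint qualification at $x_0\in\Phi$ reads

$$DG(x_0)X-T_K(G(x_0))=Y. \tag{1.3}$$

In general, (1.2) and (1.3) give only Hölder stability with exponent $1/2$ [5, Proposition 4.41]. Bonnans and Shapiro [4] obtained (1.1) for uniformly bounded optimal sets when every point of $S_0$ is *nondegenerate*. This extended results of Shapiro [20] and Klatte [14] on nonlinear programs. Nondegeneracy permits a change of variables after which the feasible set no longer moves.

Much more is now known about isolated solutions; see [5, 10] and the characterization of primal-dual isolated calmness in [8]. For multiple solutions there are results for special classes, such as convex semidefinite programs [7] and quadratic objectives with polyhedral constraints [15]. We ask how much of nondegeneracy the theorem of [4] really needs.

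Fix the unperturbed constraint $G(x)\in K$ and a point $x_0\in\Phi$, and consider the following property.

**(LS)** *Take any $C^{1,1}$ parameterized problem in variables $(x,t)\in X\times\mathbb R^d$, $d\ge0$, whose unperturbed constraint is $G(x)\in K$ and which satisfies second order growth. If $(x_0,t_0)\in S_0$, then (1.1) holds for the optimal solutions lying in some neighborhood of $(x_0,t_0)$.*

The free variables $t$ let the constraint be part of a larger model. They affect neither (1.3) nor nondegeneracy. A condition equivalent to (LS) is the weakest constraint qualification for Lipschitz stability, in the sense in which Guignard's condition is the weakest one for the existence of multipliers [11].

Assuming (1.3), we prove the following.

1. For every closed convex $K$, property (LS) is equivalent to a condition on the constraint alone, which we call *normal calmness*.
2. If $K$ is a product of orthants, Lorentz cones and semidefinite cones, possibly with equalities, then (LS) is equivalent to a condition on the ranks taken by the constraint and by its linearization.
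3. Suppose there is one $N\times N$ matrix inequality, possibly with equalities, and the matrix has rank $r$ at $x_0$. Then (LS) holds if and only if $x_0$ is nondegenerate or no nearby feasible point has rank strictly between $r$ and $N$.

With several blocks there are further degenerate systems satisfying (LS), but each block must separately satisfy the alternative in item 3. The obstruction is topological: a projective space of dimension at least two is not a sphere.

Section 2 introduces normal calmness, section 3 computes it for symmetric cones, and section 4 proves that it is equivalent to (LS).

## 2. Normal calmness.

Let $x_0\in\Phi$ satisfy (1.3), and put $y_0:=G(x_0)$ and $\Phi_w:=\{x:G(x)+w\in K\}$. We first recall some standard consequences of (1.3); see [18], [5, Theorem 2.87] and [19, Theorem 6.14]. There are $a\ge1$ and $\rho>0$ such that, for $\|x-x_0\|\le\rho$ and $\|w\|\le\rho$,

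$$\operatorname{dist}(x,\Phi_w)\le a\operatorname{dist}(G(x)+w,K). \tag{2.1}$$

If in addition $x\in\Phi_w$, then the regular and limiting normal cones to $\Phi_w$ at $x$ coincide, and

$$N_{\Phi_w}(x)=DG(x)^*N_K(G(x)+w),\qquad \|\lambda\|\le a\|DG(x)^*\lambda\|\quad\forall\lambda\in N_K(G(x)+w). \tag{2.2}$$

For such $\lambda$ and for $x'\in\Phi_w$, convexity of $K$ gives $\langle\lambda,G(x')-G(x)\rangle\le0$. Hence $v=DG(x)^*\lambda$ satisfies $\langle v,x'-x\rangle\le \mathrm{const}\,\|v\|\,\|x'-x\|^2$ when $\|x'-x_0\|\le\rho$. If $\|x-x_0\|\le\rho/2$, such a bound is trivial for all other $x'$. For short normals $v$ we therefore have $\langle v,x'-x\rangle\le\frac14\|x'-x\|^2$ on all of $\Phi_w$.

Put $m_w(p):=\frac12\operatorname{dist}(p,\Phi_w)^2$. The last inequality shows (cf. [17]) that there is an open ball $\mathcal B$ about $x_0$ with the following properties for all small $w$.

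- Each $p\in\mathcal B$ has a unique nearest point $P_w(p)$ in $\Phi_w$. The mapping $P_w$ is 2-Lipschitz on $\mathcal B$, and $\nabla m_w(p)=p-P_w(p)$.
- If $x\in\Phi_w\cap\mathcal B$, $v\in N_{\Phi_w}(x)$ and $x+v\in\mathcal B$, then $P_w(x+v)=x$.
- For $p\in\mathcal B$ and $x\in\Phi_w$,

$$\tfrac12\|x-p\|^2-m_w(p)\ge\tfrac14\|x-P_w(p)\|^2. \tag{2.3}$$

By (2.1), $P_w(p)\to x_0$ as $(p,w)\to(x_0,0)$.

**DEFINITION 2.1.** *A point $x_0\in\Phi$ is normally calm if (1.3) holds and there is a $\kappa$ such that*

$$\operatorname{dist}\big((x,DG(x)^*\lambda),\ \operatorname{gph}N_\Phi\big)\le\kappa\|G(x)-y\| \tag{2.4}$$

*for all $x$ near $x_0$, all $y\in K$ near $y_0$, and all $\lambda\in N_K(y)$ with $\|\lambda\|\le1$.*

The bound on $\|\lambda\|$ can be replaced by any other positive bound. Inequality (2.4) is a quantitative relative of the cone-continuity property of [2]. It does not refer to local coordinates for $K$, and it is preserved when such coordinates are introduced.

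**LEMMA 2.2.** *Suppose that $K=\Xi^{-1}(C)$ near $y_0$, where $C$ is closed and convex, $\Xi$ is $C^{1,1}$, and $D\Xi(y_0)$ is onto. Put $H:=\Xi\circ G$. Then $x_0$ is normally calm for $G(x)\in K$ if and only if it is normally calm for $H(x)\in C$.*

*Proof.* We have $N_K(y)=D\Xi(y)^*N_C(\Xi(y))$ for $y\in K$ near $y_0$, so (1.3) is the same condition for both constraints. If $\lambda=D\Xi(y)^*\mu$, then $\|\lambda\|$ and $\|\mu\|$ are comparable. For bounded $\mu$, both $DG(x)^*\lambda-DH(x)^*\mu$ and $H(x)-\Xi(y)$ are $O(\|G(x)-y\|)$. Thus (2.4) passes from $H$ to $G$. Conversely, since $\Xi$ is a submersion, every $y'\in C$ near $\Xi(y_0)$ equals $\Xi(y)$ for some $y\in K$ with $\|G(x)-y\|=O(\|H(x)-y'\|)$. The same estimates then apply. □

In this situation $x_0$ is *nondegenerate* in the sense of [4] if $DH(x_0)$ is onto. Such a point is normally calm, since one can solve $H(x')=y'$ with $\|x'-x\|=O(\|H(x)-y'\|)$ and keep the multiplier.

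Condition (c) of the next theorem will replace the change of variables of [4]. It moves only two points at a time, in nearly opposite directions. Exchanges of this kind are familiar from proximity theorems for polyhedra [6].

**THEOREM 2.3.** *Suppose that (1.3) holds. Then the following are equivalent.*

(a) *The point $x_0$ is normally calm.*

(b) *There is a $\kappa$ such that $\|P_w(p)-P_0(p)\|\le\kappa\|w\|$ for all $(p,w)$ near $(x_0,0)$.*

(c) *There is a $\kappa$ such that, for all small $w$ and all $x\in\Phi_w$ and $z\in\Phi$ near $x_0$, there exist $x'\in\Phi$ and $z'\in\Phi_w$ with*

$$\|x'-x\|+\|z'-z\|\le\kappa\|w\|,\qquad \|x'+z'-x-z\|\le\kappa\|w\|\,\|x-z\|. \tag{2.5}$$

We prove (a) ⇔ (b) ⇒ (c) now. The implication (c) ⇒ (b) is not used elsewhere and will follow from Propositions 4.1 and 4.2.

*Proof.* (a) ⇒ (b). Let $x:=P_w(p)$. By (2.2), $p-x=DG(x)^*\lambda$ with a small $\lambda\in N_K(G(x)+w)$. By (2.4), some $(x',v')\in\operatorname{gph}N_\Phi$ lies within $O(\|w\|)$ of $(x,p-x)$. Since $P_0(x'+v')=x'$ and $P_0$ is Lipschitz, $\|P_0(p)-x\|=O(\|w\|)$.

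(b) ⇒ (a). Given $x,y,\lambda$, put $w:=y-G(x)$ and $p:=x+\tau DG(x)^*\lambda$, where $\tau>0$ is small and fixed. Then $P_w(p)=x$. The pair $(P_0(p),(p-P_0(p))/\tau)$ belongs to $\operatorname{gph}N_\Phi$ and lies within $O(\|w\|)$ of $(x,DG(x)^*\lambda)$.

(b) ⇒ (c). Fix a small $\tau>0$ and let $x,z$ lie within $\tau/2$ of $x_0$. Put $\varepsilon:=\|w\|$ and $r:=\|x-z\|$. The case $\varepsilon=0$ is trivial, and if $r\le\varepsilon$ we take $x'=z$ and $z'=x$. So let $0<\varepsilon<r$, and put

$$\theta:=r/\varepsilon>1,\qquad \sigma:=\tau/\theta\in[\varepsilon,\tau].$$

Let $(d,d')$ minimize

$$\tfrac12\|d\|^2+\tfrac12\|d'\|^2+\sigma\|d+d'\|\quad\text{s.t. } x':=x+d\in\Phi,\quad z':=z+d'\in\Phi_w.$$

By (2.1), there is a feasible pair with both norms at most $a\varepsilon\le a\sigma$. Hence the minimizer satisfies $\|d\|,\|d'\|\le3a\sigma$. The optimality conditions provide a subgradient $g$ of the norm at $d+d'$ such that

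$$v:=-d-\sigma g\in N_\Phi(x'),\qquad v':=-d'-\sigma g\in N_{\Phi_w}(z').$$

Put $p:=x'+\theta v$ and $q:=z'+\theta v'$. The points $x',z',p,q$ lie within $8a\tau$ of $x_0$. For small $\tau$ we therefore have $P_0(p)=x'$ and $P_w(q)=z'$. Moreover, $D:=m_w-m_0$ has gradient $P_0-P_w$, so it is $\kappa\varepsilon$-Lipschitz on the segment $[p,q]$.

Since $x\in\Phi_w$ and $z\in\Phi$,

$$D(p)\le\tfrac12\|d\|^2+\theta\langle v,d\rangle,\qquad D(q)\ge-\tfrac12\|d'\|^2-\theta\langle v',d'\rangle.$$

Put

$$E:=-\langle v,d\rangle-\langle v',d'\rangle=\|d\|^2+\|d'\|^2+\sigma\|d+d'\|.$$

As $p-q=x-z+(1-\theta)(d-d')$, we obtain

$$\tfrac12\theta E\le D(q)-D(p)\le\kappa\varepsilon\big(r+\theta\sqrt{2E}\big).$$

Thus $E\le2\kappa\varepsilon(\varepsilon+\sqrt{2E})$, and so $E=O(\varepsilon^2)$. It follows that $\|d\|+\|d'\|=O(\varepsilon)$ and $\|d+d'\|\le E/\sigma=O(\varepsilon r)$. □

For any $C^{1,1}$ mapping $\varphi$, first order expansions at $x$ and $z$ show that points satisfying (2.5) also satisfy

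$$\varphi(x')+\varphi(z')-\varphi(x)-\varphi(z)=O\big(\|w\|\,\|x-z\|+\|w\|^2\big). \tag{2.6}$$

## 3. Symmetric cones and nondegeneracy.

Let $V=V_1\times\dots\times V_q$ be a product of simple Euclidean Jordan algebras of ranks $n_1,\dots,n_q$. Denote its product by $\circ$, its unit by $e$, and its cone of squares by $V_+$. We use the trace inner product. In this section

$$Y=\mathbb R^l\times V,\qquad K=C:=\{0\}\times V_+,\qquad G=(G_0,G_1,\dots,G_q),\qquad G(x_0)=0, \tag{3.1}$$

and $V$ is regarded as a subspace of $Y$. Any system of equalities, inequalities, Lorentz constraints and semidefinite constraints can be brought locally to this form by a smooth mapping $\Xi$ as in Lemma 2.2; see [4, Example 4] and [5, section 3.4.4].

For an idempotent $c$, let $V=V(c,1)\oplus V(c,\frac12)\oplus V(c,0)$ be the orthogonal eigenspace decomposition of $y\mapsto c\circ y$. Let $Q_c$ be the orthogonal projector of $Y$ onto $V(c,1)$. For symmetric matrices, $y\circ y'=(yy'+y'y)/2$, the idempotents are the orthogonal projection matrices, and $Q_cy=cyc$. We use the following standard facts [9].

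- The faces of $C$ are the cones $F_c:=C\cap V(c,1)=Q_cC$. In particular, $\operatorname{dist}(y,F_c)=\|y-Q_cy\|$ for $y\in C$.
- Each $y\in C$ lies in the relative interior $\operatorname{ri}F_c$ for exactly one $c$, called its *support*. Every element of $C$ orthogonal to $y$ then lies in $V(c,0)$. If $(\tilde y,\tilde c)$ is close to $(y,c)$ and $\tilde y\in V(\tilde c,1)$, then $\tilde y\in\operatorname{ri}F_{\tilde c}$.
- The *rank vector* $\operatorname{rk}y:=(\operatorname{rank}y_1,\dots,\operatorname{rank}y_q)$ is lower semicontinuous and subadditive. The support is continuous on the elements of $C$ with a fixed rank vector. The idempotents with a fixed rank vector form a compact connected set.
- For $c_i\ne0$, the algebra $V_i(c_i,1)$ is simple, and its rank is that of $c_i$. In a simple algebra of rank $\nu+1\ge3$, the primitive idempotents form a projective space of dimension $\nu$ over the reals, complex numbers, quaternions or octonions.

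We put $\operatorname{rk}F_c:=\operatorname{rk}c$, topologize faces through their idempotents, and order rank vectors componentwise. For $b\in C$ we have $\|b\|b-b\circ b\in C$, and hence

$$\|b-Q_cb\|^2\le2\langle b\circ b,e-c\rangle\le2\|b\|\langle b,e-c\rangle. \tag{3.2}$$

Put $L:=DG(x_0)X$. A face $F$ is *attained* if $L\cap\operatorname{ri}F\ne\emptyset$. For any face $F$, let $F'$ be the smallest face containing $L\cap F$; it is always attained. A rank vector is *minimal* if it is minimal among the rank vectors of the nonzero elements of $L\cap C$.

**LEMMA 3.1.** *The following conditions on $L$ are equivalent.*

(i) *The attained faces form an open set.*

(ii) *Every face having the rank vector of an attained face is attained.*

(iii) *If $F_c$ is attained, then $L+V(c,1)\supset V_i$ for every $i$ with $c_i\ne0$.*

*When they hold, the generators of extreme rays of $L\cap C$ have minimal rank vectors.*

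*Proof.* (i) ⇒ (ii). Let $k$ be minimal. A limit of attained faces with rank vector $k$ contains a unit vector of $L$. The rank vector of that vector is at most $k$, hence equal to $k$, so the limit face is attained. By (i) and connectedness, all faces with rank vector $k$ are attained.

Let $y$ generate an extreme ray of $L\cap C$, and choose a minimal $k\le\operatorname{rk}y$. The smallest face of $C$ containing $y$ has a subface with rank vector $k$, and so contains some $y'\in L$ with $\operatorname{rk}y'=k$. Then $y-\varepsilon y'\in L\cap C$ for small $\varepsilon>0$. Thus $y'$ is a multiple of $y$, which proves the last assertion.

Now let $F$ be attained and $\operatorname{rk}\tilde F=\operatorname{rk}F$. Fix $i$ such that the $i$th factor of $F$ is nonzero. Writing a point of $L\cap\operatorname{ri}F$ as a sum of generators of extreme rays, we find a minimal $k\le\operatorname{rk}F$ with $k_i>0$. All subfaces of $\tilde F$ with rank vector $k$ are attained, so they lie in $\tilde F'$. Every primitive idempotent in the $i$th factor of $\tilde F$ belongs to one of them. Hence $\tilde F'=\tilde F$.

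(ii) ⇒ (iii). Suppose that $B\perp L+V(c,1)$, while $B_i\ne0$ and $\nu:=\operatorname{rank}c_i>0$. After a change of sign, $B_i$ has a positive eigenvalue.

We claim that $B_i$ has at most $n_i-\nu$ negative eigenvalues. Otherwise let $d$ be its spectral idempotent for the negative eigenvalues. Then $(e_i-c_i)+(e_i-d)$ has rank less than $n_i$, so some nonzero $b\in C\cap V_i$ is orthogonal to both summands. Now $b\in F_c$ gives $\langle B,b\rangle=0$, whereas $b\in F_d$ gives $\langle B,b\rangle<0$. This proves the claim.

Replace $c_i$ by the sum of the primitive idempotents belonging to the $\nu$ largest eigenvalues in a spectral decomposition of $B_i$. The resulting $\tilde c$ has the rank vector of $c$, and $Q_{\tilde c}B\in F_{\tilde c}\setminus\{0\}$. Thus $\langle B,\cdot\rangle>0$ on $\operatorname{ri}F_{\tilde c}$. Since $B\perp L$, the face $F_{\tilde c}$ is not attained, contrary to (ii).

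(iii) ⇒ (i). Let $y\in L\cap\operatorname{ri}F_c$, and let $W$ be the sum of the $V_i$ with $c_i\ne0$. By (iii), the subspaces $L\cap W$ and $V(c,1)$ are transversal in $W$. For $\tilde c$ near $c$, the subspace $V(\tilde c,1)\subset W$ is near $V(c,1)$. It therefore contains a point of $L$ near $y$, and this point lies in $\operatorname{ri}F_{\tilde c}$. □

We shall relate normal calmness to the error bound

$$\operatorname{dist}(x,G^{-1}(F))\le\kappa\operatorname{dist}(G(x),F)\qquad\text{for all }x\text{ near }x_0. \tag{3.3}$$

We say that it holds *uniformly* over a family of faces if one constant and one neighborhood serve for the whole family.

**LEMMA 3.2.** *Suppose that the conditions of Lemma 3.1 hold and that (3.3) holds uniformly over the attained faces. Then there is a $\kappa'$ such that*

$$\operatorname{dist}(G(x),F')\le\kappa'\operatorname{dist}(G(x),F)$$

*for all faces $F$ and all $x\in\Phi$ near $x_0$.*

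*Proof.* Write $F=F_c$ and $F'=F_{c'}$. By Lemma 3.1(ii), $\operatorname{rk}F'$ is the largest rank vector of an attained face that does not exceed $\operatorname{rk}F$, and $F'$ is the only subface of $F$ with that rank vector. Hence each $c_i'$ equals $0$ or $c_i$, and the choice depends only on $\operatorname{rk}F$. In particular, $c'$ depends continuously on $c$.

If the assertion fails, there are feasible points $x^j\to x_0$ and faces $F^j\to F_c$ with

$$\delta_j:=\operatorname{dist}(G(x^j),(F^j)')>0,\qquad \operatorname{dist}(G(x^j),F^j)=o(\delta_j).$$

Choose $z^j$ with $G(z^j)\in(F^j)'$ and $\|x^j-z^j\|\le\kappa\delta_j$. Along a subsequence, $(G(x^j)-G(z^j))/\delta_j$ converges to some $y\in L$. This limit satisfies $y=Q_cy$ and $\|y-Q_{c'}y\|=1$. It also satisfies $y_i\in V_+$ whenever $c_i'=0$, because $G_i(z^j)=0$ for those $i$. Adding to $y$ a large multiple of a point of $L\cap\operatorname{ri}F_{c'}$ gives an element of $L\cap F_c$ outside $F_{c'}$. This contradicts the definition of $F_{c'}$. □

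**THEOREM 3.3.** *In the setting (3.1), suppose that (1.3) holds. Then the following are equivalent.*

(a) *The point $x_0$ is normally calm.*

(b) *The error bound (3.3) holds uniformly over all faces of $C$.*

(c) *The subspace $L$ satisfies the conditions of Lemma 3.1, and for every $x\in\Phi$ near $x_0$, the rank vector of $G(x)$ is that of an element of $L\cap C$.*

*Proof.* (b) ⇒ (a). Let $y\in C$ and $\lambda\in N_C(y)$, and let $F$ be the smallest face containing $y$. There is an $x'$ with $G(x')\in F$ and $\|x'-x\|\le\kappa\|G(x)-y\|$. Since $\lambda\perp F$, we have $\lambda\in N_C(G(x'))$. The pair $(x',DG(x')^*\lambda)$ gives (2.4).

(a) ⇒ (b). Let $x$ be near $x_0$, and let $y$ be the point of $F=F_c$ nearest to $G(x)$. Put $w:=y-G(x)$, $\varepsilon:=\|w\|$ and $r:=\|x-x_0\|$, so that $\varepsilon=O(r)$. All constants below are independent of $F$.

Apply Theorem 2.3(c) to $x\in\Phi_w$ and $z=x_0$. Both $G(x')$ and $b:=G(z')+w$ lie in $C$, and $\|b\|=O(\varepsilon)$. By (2.6),

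$$G(x')+b-y=O(\varepsilon r). \tag{3.4}$$

Taking the inner product with $e-c$ gives $\langle b,e-c\rangle=O(\varepsilon r)$. By (3.2), $\|b-Q_cb\|=O(\varepsilon\sqrt r)$. Applying $I-Q_c$ to (3.4), we get $\operatorname{dist}(G(x'),F)=O(\varepsilon\sqrt r)$.

Thus, in a fixed small ball about $x_0$, a step of length at most $\kappa\varepsilon$ reduces the residual from $\varepsilon$ to at most $\varepsilon/2$. Start close enough to $x_0$ and repeat this step. The total length is at most $2\kappa\varepsilon$, so the iterates stay in the ball and converge to a point of $G^{-1}(F)$.

(b) ⇒ (c). Let $y=DG(x_0)h\in\operatorname{ri}F_c$, and let $\tilde c$ be near $c$. Apply (3.3) to $F_{\tilde c}$ at $x_0+th$, divide by $t$, and let $t\downarrow0$ along a subsequence. We obtain $\tilde h$ with

$$DG(x_0)\tilde h\in F_{\tilde c},\qquad \|\tilde h-h\|\le\kappa\|y-Q_{\tilde c}y\|.$$

Hence $F_{\tilde c}$ is attained, which is Lemma 3.1(i). Now let $x\in\Phi$ be near $x_0$, and let $F$ be the smallest face containing $G(x)$. Lemma 3.2 gives $G(x)\in F'$, so $F=F'$ is attained.

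(c) ⇒ (b). Since $\operatorname{dist}(x,\Phi)\le a\operatorname{dist}(G(x),F)$ by (2.1), it suffices to prove (3.3) for feasible $x$. By Lemma 3.2, it also suffices to treat attained faces. These form a compact set by Lemma 3.1(ii). We use the variational argument of Ioffe [12].

Suppose that there are feasible $x^j\to x_0$ and attained faces $F_{c^j}$ such that

$$\rho_j:=\operatorname{dist}(x^j,G^{-1}(F_{c^j}))>j\varphi_j(x^j),\qquad\text{where }\varphi_j(x):=\|(I-Q_{c^j})G(x)\|.$$

Then $\varphi_j(x^j)>0$ and $\rho_j\le\|x^j-x_0\|$. Let $z^j$ minimize

$$\varphi_j(x)+2\rho_j^{-1}\varphi_j(x^j)\,\|x-x^j\|$$

over $\Phi$. Comparison with $x^j$ gives $\|z^j-x^j\|\le\rho_j/2$. Hence $z^j\to x_0$ and $\varphi_j(z^j)>0$.

Put $y^j:=G(z^j)$, let $s^j$ be its support, and let $\xi^j:=(y^j-Q_{c^j}y^j)/\varphi_j(z^j)$, a unit vector of $V$. The optimality conditions give $\lambda^j\in N_C(y^j)$ with

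$$\|DG(z^j)^*(\xi^j+\lambda^j)\|\le2/j.$$

The $\lambda^j$ are bounded by (2.2). Pass to a subsequence along which $(c^j,s^j,\xi^j,\lambda^j)\to(c,s,\xi,\lambda)$. Then

$$B:=\xi+\lambda\perp L,\qquad Q_c\xi=0,\qquad \lambda=(\lambda_0,-\mu)\ \text{ with }\mu\in F_{e-s}.$$

Both $F_c$ and $F_s$ are attained, the latter by the rank condition in (c).

We first show that $\xi\in C$. Pairing $B$ with a point of $L\cap\operatorname{ri}F_c$ shows that $\mu\in V(c,0)$. Hence $B\perp L+V(c,1)$. By Lemma 3.1(iii), $\xi_i=\mu_i$ whenever $c_i\ne0$. When $c_i=0$, the component $\xi_i$ is a limit of positive multiples of $y_i^j$. Thus $\xi\in C$.

Pairing $B$ with a point of $L\cap\operatorname{ri}F_s$ now shows that $\xi\in V(s,0)$, that is, $\xi\circ(e-s)=\xi$. On the other hand,

$$y^j\circ(e-s^j)=0,\qquad (Q_{c^j}y^j)\circ(e-c^j)=0.$$

By associativity of the inner product, these identities imply $\langle\xi^j\circ(e-s^j),e-c^j\rangle=0$. In the limit, $\langle\xi,e-c\rangle=0$. Since also $\langle\xi,c\rangle=0$, the unit vector $\xi\in C$ has trace zero, which is impossible. □

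Condition (c) severely restricts each block.

**THEOREM 3.4.** *In the setting (3.1), let $x_0$ be normally calm. Then, for each $i=1,\dots,q$, at least one of the following holds.*

(A) *The derivative of $(G_0,G_i)$ at $x_0$ maps onto $\mathbb R^l\times V_i$.*

(B) *For all feasible $x$ near $x_0$, $\operatorname{rank}G_i(x)\in\{0,n_i\}$.*

*Conversely, if $q=1$ and (1.3) holds, then each of* (A) *and* (B) *implies that $x_0$ is normally calm.*

*Proof.* By (1.3), $L$ projects onto $\mathbb R^l$ and meets $\operatorname{ri}C$. Let $\nu$ be the least positive value of $\operatorname{rank}y_i$ over $y\in L\cap C$. If $\nu=n_i$, then (B) follows from Theorem 3.3(c). If $\nu=1$, then by Lemma 3.1(ii) every primitive idempotent of $V_i$ is the $i$th component of an element of $L\cap V$. These idempotents span $V_i$, and (A) follows.

It remains to exclude $1<\nu<n_i$. We adapt a topological argument that Barvinok [3] used to bound the ranks of semidefinite matrices.

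Some generator $y$ of an extreme ray of $L\cap C$ has $\operatorname{rank}y_i=\nu$. By Lemma 3.1, $k:=\operatorname{rk}y$ is minimal. Choose a face $F$ whose rank vector is obtained from $k$ by raising $k_i$ to $\nu+1$. Put

$$\Delta:=\{b\in L\cap F:\langle b,e\rangle=1\},\qquad \Sigma:=\{b\in\Delta:\operatorname{rank}b_i\le\nu\}.$$

Both sets are compact, and $\Delta$ is convex. By minimality, every point of $\Sigma$ has rank vector $k$.

Each subface of $F$ with rank vector $k$ is attained, so it contains a point of $\Sigma$. It cannot contain two. Indeed, the line through them would leave the subface at a nonzero element of $L\cap C$ with a smaller rank vector. These subfaces correspond to the primitive idempotents of a simple algebra of rank $\nu+1$. The support mapping is continuous, so it gives a homeomorphism of $\Sigma$ onto a projective space of dimension $\nu\ge2$.

The midpoint of two distinct points of $\Sigma$ lies in $\operatorname{ri}F$. Hence the relative boundary $\partial\Delta$ consists of the points of $\Delta$ whose rank vector differs from $\operatorname{rk}F$. Points of $\partial\Delta$ near $\Sigma$ have rank vector at least $k$, and therefore exactly $k$. So $\Sigma$ is an infinite, open and closed subset of the sphere $\partial\Delta$, and thus $\Sigma=\partial\Delta$. But the mod 2 Betti numbers of $\Sigma$ sum to $\nu+1\ge3$, while those of a sphere sum to $2$. This is a contradiction.

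For the converse, let $q=1$. Condition (A) is nondegeneracy, which implies normal calmness. Assume (B). By Theorem 3.3(c), it suffices to show that $L\cap C$ contains no nonzero singular element.

Suppose that $y=DG(x_0)h$ is such an element, and choose $\bar y=DG(x_0)\bar h\in\operatorname{ri}C$. Parameterize the manifold $\{G_0=0\}$ by a $C^1$ mapping $\psi(d)=x_0+d+o(\|d\|)$, where $d\in\operatorname{Ker}DG_0(x_0)$. Then, as $t\downarrow0$,

$$t^{-1}G\big(\psi(t(h+\theta\bar h))\big)\to y+\theta\bar y\qquad\text{uniformly for }\theta\in[-1,1].$$

The limit never vanishes. Its least eigenvalue is negative at $\theta=-1$ and positive at $\theta=1$. For every small $t$, some $\theta$ therefore gives a feasible point at which $G$ is nonzero and singular. This contradicts (B). □

*Example 1 (semidefinite programming).* Consider the constraints $G_0(x)=0$ and $M(x)\succeq0$, where $M(x)$ is a symmetric $N\times N$ matrix and $\operatorname{rank}M(x_0)=r$. The reduction of [4, Example 4] replaces $M$ by an $(N-r)\times(N-r)$ matrix $G_1$ with $\operatorname{rank}M(x)=r+\operatorname{rank}G_1(x)$. Assume (1.3). By Theorem 3.4, $x_0$ is normally calm if and only if it is nondegenerate or

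$$\operatorname{rank}M(x)\in\{r,N\}\quad\text{for all feasible }x\text{ near }x_0. \tag{3.5}$$

If $r<N$ and (3.5) holds, the matrix inequality can be replaced locally by $\operatorname{tr}G_1(x)\ge0$. Indeed, along the short curves $\theta\mapsto\psi(d+\theta\bar h)$, the least eigenvalue and the trace of $G_1$ both increase strictly. By (3.5), they vanish at the same point.

The constraint $\operatorname{diag}(x_1,x_2)\succeq0$, regarded as one $2\times2$ block, is not normally calm at the origin. It satisfies (1.3) and the conic constant rank condition of [1]. So that condition cannot replace nondegeneracy in the theorem of [4].

*Example 2 (several blocks).* Consider the Lorentz constraints $\|z_i\|\le s$, $i=1,\dots,q$, in the variables $(s,z_1,\dots,z_q)$, where $q\ge2$ and each $z_i$ has dimension at least two. The origin is degenerate. The constraint mapping is linear, and the attained faces are $\{0\}$ and all faces with no zero factor. By Theorem 3.3, the origin is normally calm. The same argument applies at the origin to the system $Z_1\succeq0$, $Z_2\succeq0$, $\operatorname{tr}Z_1=\operatorname{tr}Z_2$.

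*Example 3 (nonlinear programming).* If all $n_i=1$, there are finitely many faces and Lemma 3.1(i) is automatic. Under (1.3), normal calmness then says that every active set of a nearby feasible point is also an active set of the linearized system. The constant rank condition [13] implies this, since it gives a local error bound for each face [16]. The converse fails for

$$x_3\ge x_1,\qquad x_3\ge-x_1,\qquad x_3\ge-x_2,\qquad x_3\ge x_2+x_1x_4.$$

For each small $x_4$, these inequalities describe a cone over a quadrilateral, with the same active sets as for $x_4=0$. Yet the four gradients have rank three at the origin and rank four when $x_1\ne0$.

## 4. Stability analysis.

We return to an arbitrary closed convex set $K$. A feasible point of $(P_u)$ is *$\eta$-optimal* if its objective value exceeds the optimal value by at most $\eta$.

**PROPOSITION 4.1.** *Suppose that (1.2) holds and that $x_0\in S_0$ satisfies (1.3) and condition* (c) *of Theorem 2.3. Then*

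$$\operatorname{dist}(x,S_0)=O\big(\|u-u_0\|+\sqrt\eta\big)$$

*for all $(x,u)$ near $(x_0,u_0)$ such that $x$ is $\eta$-optimal for $(P_u)$.*

*Proof.* Let $z$ be a point of $S_0$ nearest to $x$. Put

$$\varepsilon:=\|u-u_0\|,\qquad\delta:=\|x-z\|,\qquad R:=\varepsilon\delta+\varepsilon^2,\qquad w:=G(x,u)-G(x).$$

Then $x\in\Phi_w$ and $\|w\|=O(\varepsilon)$. Choose $x'\in\Phi$ and $z'\in\Phi_w$ as in (2.5).

Near $x_0$, the differences $G(\cdot,u)-G(\cdot)$ and $f(\cdot,u)-f(\cdot)$ have Lipschitz constants $O(\varepsilon)$. Hence $G(z',u)$ lies within $O(R)$ of $G(z')+w\in K$. By Robinson's stability theorem, $(P_u)$ has a feasible point $z''$ with $\|z''-z'\|=O(R)$. From $f(x,u)\le f(z'',u)+\eta$ we get

$$f(x)\le f(z')+\eta+O(R).$$

Combining this with (2.6) for $\varphi=f$ gives $f(x')\le f(z)+\eta+O(R)$. Since $f(z)=f_0$, second order growth yields $\operatorname{dist}(x',S_0)^2=O(\eta+R)$. As $\|x'-x\|=O(\varepsilon)$, we conclude that $\delta^2=O(\eta+\varepsilon\delta+\varepsilon^2)$, and the assertion follows. □

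The converse makes use of multiple solutions. We place a whole sequence of increasingly ill-conditioned nearest point problems along the optimal set of a single problem.

**PROPOSITION 4.2.** *Suppose that (1.3) holds at $x_0$ and that condition* (b) *of Theorem 2.3 fails. Then there is a $C^{1,1}$ problem on $X\times\mathbb R$, with parameter $u=(w,\beta,\beta')\in Y\times\mathbb R^2$, reference value $u_0=0$, and constraint $G(x)+w\in K$, such that:*

(i) *$S_0$ is a compact arc containing $(x_0,0)$, and second order growth holds;*

(ii) *the sets $\mathcal S(u)$ are nonempty and uniformly bounded for small $u$;*

(iii) *there are $u_j\to0$ and $\zeta_j\in\mathcal S(u_j)$ with $\zeta_j\to(x_0,0)$ and $\operatorname{dist}(\zeta_j,S_0)/\|u_j\|\to\infty$.*

*Proof.* For $j\ge1$, choose $p_j\in\mathcal B$ and $w_j\ne0$ such that $w_j\to0$ and

$$\|p_j-x_0\|\le8^{-j},\qquad \delta_j:=\|P_{w_j}(p_j)-P_0(p_j)\|>16^j\|w_j\|.$$

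Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(1,2)$, and equal to one on $[\frac54,\frac74]$. The curve

$$p(t):=x_0+\sum_{j\ge1}\chi(2^jt)(p_j-x_0)$$

is $C^2$, stays in a compact subset of $\mathcal B$, and equals $x_0$ outside $(0,1)$. It equals $p_j$ within distance $2^{-j-2}$ of $t_j:=\frac32\,2^{-j}$. Define

$$f(x,t,u):=\tfrac12\|x-p(t)\|^2-m_0(p(t))+\operatorname{dist}(t,[0,1])^2+\beta t^2-2\beta't.$$

This function is $C^{1,1}$. For $u=0$, the optimal set is the Lipschitz graph

$$S_0=\{(P_0(p(t)),t):0\le t\le1\},$$

and (2.3) gives second order growth with $\gamma=\frac14$. This proves (i).

For small $u$ and fixed $t$, the optimal $x$ is $P_w(p(t))$. It remains to minimize

$$(m_w-m_0)(p(t))+\operatorname{dist}(t,[0,1])^2+\beta t^2-2\beta't \tag{4.1}$$

over $t$. By (2.1), the first term is $O(\|w\|)$ uniformly in $t$. This gives (ii).

Put $\beta_j:=8^j\|w_j\|$ and $u_j:=(w_j,\beta_j,\beta_jt_j)$. Then $\|u_j\|\le3\beta_j\le3\cdot2^{-j}\delta_j$, which tends to zero. Comparison with $t_j$ shows that a minimizer $\hat t_j$ of (4.1) satisfies $\beta_j(\hat t_j-t_j)^2=O(\|w_j\|)$. Thus

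$$|\hat t_j-t_j|=O(8^{-j/2})=o(2^{-j}),$$

and $p(\hat t_j)=p_j$ for large $j$. Therefore $\zeta_j:=(P_{w_j}(p_j),\hat t_j)$ is optimal and tends to $(x_0,0)$. Since $S_0$ is a Lipschitz graph, $\operatorname{dist}(\zeta_j,S_0)$ is at least a fixed positive multiple of $\delta_j$. This proves (iii). □

We can now state the main result.

**THEOREM 4.3.** *Let $K$ be closed and convex, let $G$ be $C^{1,1}$, and suppose that Robinson's constraint qualification holds at $x_0\in\Phi$.*

(i) *Property* (LS) *holds at $x_0$ if and only if $x_0$ is normally calm.*

(ii) *Suppose that the constraint reduces, as in Lemma 2.2, to the form (3.1). Then* (LS) *holds if and only if the reduced constraint satisfies the rank condition of Theorem 3.3*(c). *In that case every block satisfies* (A) *or* (B) *of Theorem 3.4.*

(iii) *For the constraints $G_0(x)=0$, $M(x)\succeq0$ of Example 1, property* (LS) *holds if and only if $x_0$ is nondegenerate or (3.5) holds.*

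*Proof.* Normal calmness implies condition (c) of Theorem 2.3. That condition and (1.3) persist when free variables are added, since the exchange can leave those variables unchanged. By Proposition 4.1, condition (c) therefore implies (LS). By Proposition 4.2, (LS) implies condition (b) of Theorem 2.3, which is equivalent to normal calmness. This proves (i) and also completes the proof of Theorem 2.3. Assertions (ii) and (iii) follow from Lemma 2.2 and Theorems 3.3 and 3.4. □

**COROLLARY 4.4.** *Suppose that second order growth holds, that every point of $S_0$ is normally calm, and that the sets $\mathcal S(u)$ are uniformly bounded for $u$ near $u_0$. Then the optimal set is Lipschitz stable.*

*Proof.* Otherwise there are $u_j\to u_0$ and $x_j\in\mathcal S(u_j)$ with $\operatorname{dist}(x_j,S_0)/\|u_j-u_0\|\to\infty$. We may assume that $x_j\to x_0\in\Phi$. By Robinson's stability theorem, any point of $S_0$ is a limit of feasible points of $(P_{u_j})$. Hence $f(x_0)\le f_0$, so $x_0\in S_0$. This contradicts (LS) at $x_0$. □

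The failure of (LS) can occur with polynomial data and a smooth optimal set, even when it is caused only by a high order term in the constraint.

*Example 4.* Consider

$$\min_{x_1,x_2,t}\ x_2+(x_1-t^3)^2+ut^2\quad\text{s.t. }\operatorname{diag}(x_2,\ x_2+x_1^4-u)\succeq0.$$

For $u=0$, second order growth holds with $S_0=\{x_2=0,\ x_1=t^3\}$. The constraint agrees to third order with $x_2I\succeq0$, which is normally calm, but it violates (3.5).

For small $u>0$, the feasible point $(u^{1/4},0,u^{1/12})$ has value $u^{7/6}$. Every optimal solution therefore satisfies

$$0\le x_2\le u^{7/6},\qquad x_1^4\ge u-u^{7/6},\qquad |x_1-t^3|\le u^{7/12},\qquad |t|\le u^{1/12}.$$

In particular, $t\ne0$. Stationarity in $t$ gives $|x_1-t^3|=u/(3|t|)\ge u^{11/12}/3$. The optimal solutions thus tend to the origin, while their distance from $S_0$ is at least a positive multiple of $u^{11/12}$.

Corollary 4.4 recovers the stability theorem of [4] for nonlinear and semidefinite programs and extends it to degenerate systems such as those of Examples 2 and 3. The necessity statements concern (LS), which quantifies over all $C^{1,1}$ objectives and perturbations, and their proof uses one additional free variable. A particular problem whose constraint fails (LS) may still be Lipschitz stable.
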